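\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[unicode]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\HYBRIDz}{\textsf{HYBRID}\ensuremath{_0}\xspace}
\newcommand{\ST}{\textsf{ST}\xspace}
\newcommand{\WFT}{\textsf{WFT}\xspace}

\title{A Simpler Spanning Tree Construction in the \textsf{HYBRID} Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    In the \HYBRIDz model with \emph{standard capacity}, a round allows each vertex $O(1)$ messages on every incident input edge and $O(\log n)$ further messages to and from vertices with known identifiers, all of $O(\log n)$ bits.
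    Hiraoka, Kitamura, and Izumi recently proved that $O(\log n)$ such rounds suffice, with high probability, to compute in each component of an arbitrary graph both a spanning tree and a well-formed tree, that is, a virtual tree of constant degree and diameter $O(\log n)$.
    We give a shorter proof of their theorem.

    Their proof reduces the input to a virtual network of constant degree, and we show that this reduction can be avoided.
    The random-walk procedure of G\"{o}tte et al.\ only needs a multigraph of degree $O(\log n)$ whose cuts all have $\Omega(\log n)$ edges.
    We obtain one by superimposing $\Theta(\log n)$ independent random forests, each grown with one-bit messages and then rewired to degree three.
    A spanning tree of the input is recovered by Bellman--Ford updates on one integer per vertex.
    We also include a short analysis of the random-walk procedure, so the only results we quote are the Chernoff bound and the Karger--Stein bound on the number of small cuts.
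\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
A hybrid network offers two ways to communicate~\cite{augustine2020shortest}.
\emph{Local communication} uses the edges of a fixed input graph on $n$ vertices.
\emph{Global communication} is not tied to these edges, but a vertex can use only a small amount of it.
In $(\lambda,\gamma)$-\HYBRIDz, each input edge carries $O(\lambda)$ messages per round, and each vertex sends and receives $O(\gamma)$ global messages per round.
A global message can be sent only to a vertex whose identifier (ID) the sender has learned.
The choice $(\lambda,\gamma)=(1,\log n)$ is the \emph{standard capacity}.

Two kinds of trees are basic in this model.
A \emph{spanning tree} (\ST) must consist of input edges.
A \emph{well-formed tree} (\WFT) may join any vertices that know each other, but it must have degree $O(1)$ and diameter $O(\log n)$.
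G\"{o}tte, Hinnenthal, Scheideler, and Werthmann~\cite{gotte2023time} showed how to build both in $O(\log n)$ rounds by short random walks.
This is optimal for a \WFT, but on graphs of unbounded degree their algorithms exceed the standard capacity.
With standard capacity the bound stood at $O(\log^2 n)$ rounds~\cite{chang2025overlay,feldmann2021fast} until Hiraoka, Kitamura, and Izumi~\cite{hiraoka2026improved} lowered it to $O(\log n)$; see Table~\ref{tab:related}.
Their proof passes through several layers of clustering and simulation and then calls a known algorithm for graphs of constant degree.

\begin{table}[t]
    \centering
    \caption{Tree construction on input graphs of arbitrary degree. Earlier bounds are as listed in~\cite{hiraoka2026improved}. Randomized bounds hold with high probability.}
    \label{tab:related}
    \smallskip
    \small
    \begin{tabular}{@{}llcll@{}}
        \hline
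        Reference & Output & Det/Rand & Rounds & $(\lambda,\gamma)$ \\
        \hline
        Feldmann et al.~\cite{feldmann2021fast} & minimum \ST & Det. & $O(\log^2 n)$ & $(1,\log n)$ \\
        G\"{o}tte et al.~\cite{gotte2023time} & \WFT, \ST & Rand. & $O(\log n)$ & $(1,\log^2 n)$ \\
        Chang et al.~\cite{chang2025overlay} & \WFT & Rand. & $O(\log^2 n)$ & $(1,\log n)$ \\
        Hiraoka et al.~\cite{hiraoka2026improved}, reproved here & \WFT, \ST & Rand. & $O(\log n)$ & $(1,\log n)$ \\
        \hline
    \end{tabular}
\end{table}

\subsection{Main result}
Our contribution is a simpler proof of the main theorem of Hiraoka et al., in the same model and with the same bounds.

\begin{theorem}[{\cite[Theorem~1.1]{hiraoka2026improved}}]
    \label{thm:main}
    There is a randomized $O(\log n)$-round algorithm in $(1,\log n)$-\HYBRIDz that, on every undirected input graph with $n$ vertices and with no restriction on degrees, outputs with high probability an \ST and a \WFT of each connected component.
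\end{theorem}

Here \emph{with high probability} (w.h.p.) means that for any prescribed constant $c'$, the constants of the algorithm can be set so that it fails with probability at most $n^{-c'}$.
The proof uses no lemma of~\cite{hiraoka2026improved}, and its only subroutines are flooding, breadth-first search, and summation along a tree.
We do not optimize constants.

\subsection{Technical overview}

\subsubsection{Overall approach}
The procedure of G\"{o}tte et al.\ repeatedly replaces a network by the endpoint pairs of short random walks, and after $O(\log n)$ repetitions the diameter is $O(\log n)$.
To survive this sampling, every cut must have $\Omega(\log n)$ edges.
They arrange this by making $\Theta(\log n)$ copies of each edge, so a network of degree $\Delta$ costs global capacity $\Theta(\Delta\log n)$.

Hiraoka et al.\ therefore work to reach $\Delta=O(1)$.
They grow a forest by a variant of the Garay--Kutten--Peleg algorithm, cut it into clusters of $\Theta(\log n)$ vertices, and simulate a sparsification algorithm on the graph of clusters.
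They then balance the surviving edges within each cluster and connect simulated copies of vertices by auxiliary well-formed trees.
Once a constant-degree spanning-tree algorithm has been applied as a black box, tree rooting and quotient-tree selection undo the reduction.

We need none of these steps, because the $\Theta(\log n)$ layers of the starting multigraph need be neither identical nor connected.
It suffices that they are independent, that each has constant degree, and that each connects the two endpoints of any given input edge \emph{with constant probability}.
The algorithm has three stages.
\begin{enumerate}
    \item Superimpose $\Theta(\log n)$ such layers to get a multigraph $H_0$.
    \item Run the random-walk procedure to get $H_1,\ldots,H_q$, and take a breadth-first search (BFS) tree of $H_q$. Rearranging the children of each vertex gives the \WFT.
    \item Carry the BFS depths back through $H_{q-1},\ldots,H_0$ to the input graph to get the \ST.
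\end{enumerate}
The random-walk procedure is known and takes the place of the black box in~\cite{hiraoka2026improved}.
Stages~1 and~3 replace their reduction and its reversal.

\subsubsection{Constructing the layers}
Every vertex starts a wave at a random time, unless another wave reaches it earlier, in which case it points to a neighbor from which that wave came.
The pointers form a forest, and the endpoints of an input edge share a tree with probability at least $1/4$.
Linking the children of each vertex into a path lowers the degree to three.
We never add edges between different trees, so no vertex has to know which tree it is in.
A wave is thus a single bit, and one message per edge and round is enough to grow all the forests at once.

\subsubsection{Restoring a spanning tree}
We represent a spanning tree by integer labels such that every vertex but the root has a neighbor with a smaller label.
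Each edge of one of our networks spans a distance of at most a constant $\ell$ in the preceding network.
Multiplying the labels by $\ell+1$ and running $\ell$ rounds of Bellman--Ford on the preceding network therefore gives valid labels there.
Each such step adds $O(1)$ bits to a label, so the labels always fit in one message.

\subsection{Further related work}
The forests are those of the random-shift clustering of Miller, Peng, and Xu~\cite{miller2013parallel}; see Forster et al.~\cite{forster2021improved} for a version with geometric shifts.
Both~\cite{gotte2023time} and~\cite{hiraoka2026improved} draw one set of shifts and keep additional edges to preserve connectivity.
Taking the union of the trees of many clusterings is a familiar way to build spanners, going back at least to Cohen's pairwise covers~\cite{cohen1998fast}.
Packing $\Theta(\log n)$ one-bit executions into one message was used by Ghaffari~\cite{ghaffari2019mis} for maximal independent sets.
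The rewiring to degree three is the child--sibling transformation~\cite{aspnes2007overlay,gmyr2017distributed}.
Our observation is that these ingredients together give exactly the degree and cut conditions of the \emph{benign graphs} on which the procedure of G\"{o}tte et al.\ operates.

G\"{o}tte et al.\ also obtain their \ST by going through the networks backwards.
They unwind the random walks, whereas our restoration needs no record of the walks.
For the \WFT we order children by subtree size, a standard device in tree routing~\cite{fraigniaud2001routing}.

The analysis of the walks in~\cite{gotte2023time} rests on a theorem of Kwok and Lau on the expansion of graph powers~\cite{kwok2014lower}.
Appendix~\ref{app:walks} follows the same plan, but proves the required expansion directly.
It does so by adapting to graphs the smoothing and random thresholding that Kothari et al.~\cite{kothari2014testing} and Neeman~\cite{neeman2014testing} used for testing surface area.

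\section{Preliminaries}
\label{sec:preliminaries}
We use the model of~\cite{hiraoka2026improved}.
The input graph is simple and undirected, and its $n$ vertices have distinct IDs of $O(\log n)$ bits.
At the start, a vertex knows $n$, its own ID, and the IDs of its input neighbors.
Rounds are synchronous, local computation is free, and a message has $O(\log n)$ bits and one recipient.
In a round of $(\lambda,\gamma)$-\HYBRIDz, a vertex may send $O(\lambda)$ local messages to each input neighbor.
It may also send $O(\gamma)$ global messages to IDs that it knew before the round, and it can receive $O(\gamma)$ global messages.
Messages beyond these limits may be lost, and we count any excess as a failure.

Assume $n\ge2$, and let $\log$ have base two.
For a sufficiently large constant $c$, set
\[
    L\coloneqq\lceil c\log n\rceil,\qquad
    q\coloneqq\lceil\log n\rceil,\qquad
    D\coloneqq2\lceil\log_{37/36}n\rceil,\qquad
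    \ell\coloneqq200^2.
\]
No message can leave a connected component of the input, so we analyze one component and call it $G=(V,E)$.
The symbol $n\ge|V|$ still denotes the size of the whole input, and all probability bounds refer to this $n$.

For a multigraph $H$ on $V$, let $d_H$ be its distance function, and let $e_H(S)$ be the number of edges between $S$ and $V\setminus S$.
Parallel edges count separately, both here and in degrees.
A \emph{cut} is a set $S$ with $\emptyset\ne S\subsetneq V$.

\begin{definition}[Virtual network]
    A \emph{virtual network} is a loopless multigraph on $V$ of maximum degree at most $3L$ in which each vertex knows the IDs of its neighbors, with multiplicities.
    A virtual network $H$ is \emph{robust} if $e_H(S)\ge L/12$ for every cut $S$.
\end{definition}
Since $L=O(\log n)$, one round of global communication can carry a message in both directions over every edge of a virtual network.

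\begin{definition}[\ST and \WFT]
    A tree is \emph{rooted} if every vertex other than a designated root knows the ID of its parent.
    An \ST is a rooted tree on $V$ with all edges in $E$.
    A \WFT is a virtual network that is a rooted tree of maximum degree $O(1)$ and diameter $O(\log n)$.
\end{definition}

We use the Chernoff bound in the following form.
If $X$ is a sum of independent $\{0,1\}$-valued random variables and has mean $\mu$, then
\begin{equation}
    \label{eq:chernoff}
    \Pr[X\le\mu/2]\le e^{-\mu/8}
    \qquad\text{and}\qquad
    \Pr[X\ge2\mu]\le e^{-\mu/3}.
\end{equation}

\section{\textsf{WFT} and spanning-tree construction with standard capacity}
\label{sec:construction}

\subsection{Useful tools}
The first tool is the random-walk procedure of G\"{o}tte et al.
Appendix~\ref{app:walks} describes it and proves the following statement in full.

\begin{theorem}[variant of~\cite{gotte2023time}]
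    \label{thm:walks}
    Given a robust virtual network $H_0$, in $O(\log n)$ rounds of $(0,\log n)$-\HYBRIDz one can w.h.p.\ construct virtual networks $H_1,\ldots,H_q$ with the following properties.
    \begin{enumerate}
        \item For $1\le i\le q$, vertices adjacent in $H_i$ are at distance at most $\ell$ in $H_{i-1}$.
        \item $H_q$ has diameter at most $D$.
    \end{enumerate}
\end{theorem}

The second tool lowers the degree of a tree that is already shallow.

\begin{lemma}
    \label{lem:wft}
    Let $T$ be a virtual network that is a rooted tree of height at most $D$.
    Then a \WFT can be computed from $T$ deterministically in $O(\log n)$ rounds of $(0,\log n)$-\HYBRIDz.
\end{lemma}
\begin{proof}
    Compute the size $s(v)$ of the subtree of each vertex $v$ by summing upwards for $D$ rounds.
    Each vertex $u$ lists its children as $v_1,\ldots,v_k$ with $s(v_1)\ge\cdots\ge s(v_k)$.
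    The new parent of $v_1$ is $u$, and the new parent of $v_j$ is $v_{\lfloor j/2\rfloor}$ for $j\ge2$.
    One message from $u$ to each child announces its new neighbors.
    Every vertex now has at most three children, namely one old child and two old siblings.

    Since $j\cdot s(v_j)\le s(u)$, the new path from $v_j$ up to $u$ has length $1+\lfloor\log j\rfloor\le1+\log(s(u)/s(v_j))$.
    The logarithms telescope along any path of $T$ to the root, so the new tree has height at most $D+\log n$.
\end{proof}

\subsection{Construction of a robust virtual network}
Algorithm~\ref{alg:forest} grows one forest of input edges.
For the analysis we allow negative round numbers.
W.h.p.\ only rounds $0,\ldots,L$ will be needed.

\begin{algorithm}[H]
    \caption{Random forest, as executed by vertex $v$}
    \label{alg:forest}
    \begin{algorithmic}[1]
        \State Draw $\delta_v\in\{0,1,2,\ldots\}$ independently, with $\Pr[\delta_v=k]=2^{-k-1}$
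        \State Send a signal to all input neighbors once: in round $L-\delta_v$, or in the round after first receiving a signal, whichever is earlier. Call this round $t(v)$
        \State If a signal arrived in round $t(v)-1$, take any one of its senders as parent. Otherwise become a root
    \end{algorithmic}
\end{algorithm}

A signal advances one edge per round, so
\begin{equation}
    \label{eq:time}
    t(v)=\min_{u\in V}\bigl(L-\delta_u+d_G(u,v)\bigr).
\end{equation}
The value of $t$ drops by one from a vertex to its parent, so the parent edges form a forest.

\begin{lemma}
    \label{lem:forest}
    For every edge $\{x,y\}\in E$, the vertices $x$ and $y$ lie in the same tree with probability at least $1/4$.
\end{lemma}
\begin{proof}
    A root $r$ has $t(r)=L-\delta_r$.
    If $v$ has depth $k$ in the tree of $r$, then $t(v)=L-\delta_r+k$ and $k\ge d_G(r,v)$, so $r$ attains the minimum in~\eqref{eq:time}.

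    Let $\rho(u)\coloneqq L-\delta_u+\min\{d_G(u,x),d_G(u,y)\}$.
    Call the vector $\delta=(\delta_v)_{v\in V}$ \emph{good} if some $u$ satisfies $\rho(u)+2\le\rho(w)$ for all $w\ne u$.
    For $v\in\{x,y\}$, the term of any vertex $w$ in~\eqref{eq:time} is $\rho(w)$ or $\rho(w)+1$.
    If $\delta$ is good, then $u$ is therefore the only minimizer for both $x$ and $y$, and it is the root of both.

    Given any $\delta$, take the minimizer $u$ of $\rho$ with the smallest ID and increase $\delta_u$ by two.
    The resulting vector is good, and its probability is exactly a quarter of that of $\delta$.
    This map is injective, because $u$ can be read off from the image as the unique minimizer of $\rho$.
    Hence the good vectors have total probability at least $1/4$.
\end{proof}

\begin{lemma}
    \label{lem:robust}
    In $O(\log n)$ rounds of local communication with local capacity $O(1)$, one can w.h.p.\ construct a robust virtual network $H_0$ in which adjacent vertices are at distance at most two in $G$.
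\end{lemma}
\begin{proof}
    Run $L$ independent executions of Algorithm~\ref{alg:forest} together in rounds $0,\ldots,L$.
    In each round a vertex sends one $L$-bit message to each input neighbor, whose $j$th bit says whether it signals in execution $j$.
    This is a correct implementation unless some $\delta_v$ exceeds $L$ in some execution, which has probability at most $nL2^{-L}$.

    Next, rewire each forest as follows.
    A vertex $u$ with children $v_1,\ldots,v_k$ replaces its edges to them by the path $u,v_1,\ldots,v_k$.
    This takes two local rounds: the children report to $u$, and $u$ tells each child its neighbors on the path.
    Treating the forests one after another takes $2L$ rounds.
    Rewiring turns each tree into a tree on the same vertices, and adjacent vertices are at distance at most two in $G$.
    A vertex has at most one edge on its own path and at most two on the path of its parent.
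    The union $H_0$ of the $L$ rewired forests, with parallel edges kept, thus has maximum degree at most $3L$ and is a virtual network.

    By Lemma~\ref{lem:forest}, \eqref{eq:chernoff}, and a union bound over $E$, with probability at least $1-n^2e^{-L/32}$ the endpoints of every input edge share a tree in at least $L/8$ of the forests.
    Suppose so, and let $S$ be any cut.
    As $G$ is connected, some input edge $\{x,y\}$ crosses $S$.
    Every rewired tree that contains both $x$ and $y$ has an edge crossing $S$, and so $e_{H_0}(S)\ge L/8$.
\end{proof}

\subsection{Restoration of an \textsf{ST}}

\begin{definition}[Potential]
    Let $H$ be a multigraph on $V$ and let $r\in V$.
    An \emph{$r$-potential on $H$} is a function $h:V\to\mathbb Z_{\ge0}$ such that every $v\ne r$ has a neighbor $w$ in $H$ with $h(w)<h(v)$.
\end{definition}
Suppose that every $v\ne r$ takes such a neighbor as its parent.
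Following parents strictly decreases $h$ and can stop only at $r$, so the parent edges form a spanning tree of $H$ rooted at $r$.

\begin{lemma}
    \label{lem:potential}
    Let $H$ and $H'$ be multigraphs on $V$ such that vertices adjacent in $H'$ are at distance at most $\ell$ in $H$.
    If $h'$ is an $r$-potential on $H'$, then
    \begin{equation}
        \label{eq:potential}
        h(v)\coloneqq\min\bigl\{(\ell+1)h'(u)+d_H(u,v)\;:\;u\in V,\ d_H(u,v)\le\ell\bigr\}
    \end{equation}
    is an $r$-potential on $H$.
    It can be computed in $\ell$ rounds, in each of which every vertex sends to its neighbors in $H$ one integer between $0$ and $(\ell+1)\max h'$.
    Moreover, $\max h\le(\ell+1)\max h'$.
\end{lemma}
\begin{proof}
    Let $v\ne r$, and let $z$ be a neighbor of $v$ in $H'$ with $h'(z)\le h'(v)-1$.
    Since $d_H(z,v)\le\ell$, we have $h(v)\le(\ell+1)h'(z)+\ell<(\ell+1)h'(v)$.
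    The minimum in~\eqref{eq:potential} is thus attained by some $u\ne v$.
    Let $w$ be the vertex after $v$ on a shortest path from $v$ to $u$ in $H$.
    Then $d_H(u,w)=d_H(u,v)-1$, and hence $h(w)\le h(v)-1$.

    To compute $h$, each vertex $v$ starts with the value $(\ell+1)h'(v)$.
    In each round it sends its value to its neighbors in $H$, and if the smallest received value plus one is below its own, it adopts that number.
    After $k$ rounds it holds the minimum of $(\ell+1)h'(u)+d_H(u,v)$ over all $u$ with $d_H(u,v)\le k$.
    Values never increase, which gives the stated bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Construct $H_0$ by Lemma~\ref{lem:robust} and $H_1,\ldots,H_q$ by Theorem~\ref{thm:walks}.
    Each vertex remembers its neighbors in all of these networks.
    For $D$ rounds, every vertex sends the smallest ID it has seen in this flooding, initially its own, to its neighbors in $H_q$.
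    All vertices then know the vertex $r\in V$ of minimum ID.
    In $O(D)$ further rounds, build a BFS tree of $H_q$ from $r$.
    Its height is at most $D$, so Lemma~\ref{lem:wft} turns it into a \WFT.

    The BFS depth is an $r$-potential on $H_q$ with values at most $D$.
    Apply Lemma~\ref{lem:potential} $q+1$ times to obtain $r$-potentials on $H_{q-1},\ldots,H_0$, and finally on $G$.
    The distance hypothesis holds by Theorem~\ref{thm:walks}(1) in the first $q$ applications, which use global communication on virtual networks.
    It holds by Lemma~\ref{lem:robust} in the last application, which uses local communication.
    This takes $(q+1)\ell=O(\log n)$ rounds.
    Every integer sent is at most $(\ell+1)^{q+1}D=n^{O(1)}$ and fits in one message.
    After one more local round to exchange the final values, every $v\ne r$ chooses an input neighbor of smaller potential as its parent and notifies it.
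    This gives an \ST.

    Every stage lasts a number of rounds that is $O(\log n)$ and is fixed in advance by $n$, so all components can follow the same schedule.
    A union bound over the two randomized stages in each of the at most $n$ components completes the proof.
\end{proof}

\section{Conclusion}
An \ST and a \WFT can be built w.h.p.\ in $O(\log n)$ rounds with standard capacity without first reducing the input to constant degree.
Independent random forests supply the large cuts that the random walks need, and potentials carry a spanning tree back to the input graph.
Hiraoka et al.\ derive their results on minimum spanning trees and biconnected components from Theorem~\ref{thm:main} by further reductions.
We have not changed those reductions, and they can be run on top of the algorithm given here.

\appendix
\section{Proof of Theorem~\ref{thm:walks}}
\label{app:walks}
Up to constants, Algorithm~\ref{alg:walks} is one iteration of the procedure of G\"{o}tte et al.~\cite{gotte2023time}.

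\begin{algorithm}[H]
    \caption{Construction of $H'$ from a virtual network $H$}
    \label{alg:walks}
    \begin{algorithmic}[1]
        \State Each vertex creates $L$ tokens carrying its ID
        \State For $\ell$ rounds, each token independently takes one step: it crosses each edge of $H$ at its current vertex with probability $1/(6L)$, and stays with the remaining probability
        \State For each token from $u$ that ends at $v\ne u$, vertex $v$ sends its ID to $u$, and one edge $\{u,v\}$ is added to $H'$
    \end{algorithmic}
\end{algorithm}

Let $P$ be the transition matrix of one step.
It is symmetric and stochastic, and its diagonal entries are at least $1/2$ because degrees are at most $3L$.
Its eigenvalues therefore lie in $[0,1]$.
For $S\subseteq V$, put
\[
    a(S)\coloneqq\sum_{u\in S,\;v\notin S}P^\ell(u,v),
    \qquad
    \|S\|\coloneqq\min\{|S|,|V\setminus S|\}.
\]
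The number $e_{H'}(S)$ is a sum of independent indicators, one for each token, and its mean is $2La(S)$.
We first show that if this mean is small, then $S$ is close to a set whose boundary in $H$ is even smaller.

\begin{lemma}
    \label{lem:smoothing}
    For every $S\subseteq V$ there is a set $S'\subseteq V$ with $|S\mathbin{\triangle}S'|\le6a(S)$ and $e_H(S')\le La(S)/4$.
\end{lemma}
\begin{proof}
    Write $a=a(S)$, let $\chi$ be the indicator vector of $S$, and let $f\coloneqq P^\ell\chi\in[0,1]^V$.
    Both $\sum_{v\in S}(1-f(v))$ and $\sum_{v\notin S}f(v)$ equal $a$.
    Hence the set $B\coloneqq\{v:|f(v)-\chi(v)|\ge1/3\}$ has at most $6a$ elements.
    For $x\in[0,1]$ we have $\ell x^{2\ell}(1-x)\le(1+x+\cdots+x^{\ell-1})(1-x)=1-x^\ell$.
    Applying this to the eigenvalues of $P$ gives
    \begin{equation}
        \label{eq:energy}
        \sum_{\{u,v\}\in E(H)}(f(u)-f(v))^2
        =6L\,\chi^{\top}P^{2\ell}(I-P)\chi
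        \le\frac{6L}{\ell}\,\chi^{\top}(I-P^\ell)\chi
        =\frac{6La}{\ell}.
    \end{equation}

    Choose $\theta$ uniformly from $[1/3,2/3]$ and let $S'\coloneqq\{v:f(v)>\theta\}$.
    Then $S\mathbin{\triangle}S'\subseteq B$ for every $\theta$.
    An edge $\{u,v\}$ with no endpoint in $B$ can cross $S'$ only if $|f(u)-f(v)|\ge1/3$, and by~\eqref{eq:energy} there are at most $54La/\ell$ such edges.
    At most $3L|B|\le18La$ edges have an endpoint in $B$, and each such edge $\{u,v\}$ crosses $S'$ with probability at most $3|f(u)-f(v)|$.
    By the Cauchy--Schwarz inequality and~\eqref{eq:energy},
    \[
        \mathbb E[e_H(S')]
        \le\frac{54La}{\ell}+3\sqrt{18La\cdot\frac{6La}{\ell}}
        \le\Bigl(\frac{54}{\ell}+\frac{32}{\sqrt\ell}\Bigr)La
        \le\frac{La}{4}.
    \]
    Some value of $\theta$ therefore gives the required set.
\end{proof}

To control all cuts of $H'$ at once we use Karger's sampling argument~\cite{karger1999random}, which rests on the following classical bound.

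\begin{theorem}[Karger and Stein~\cite{karger1996new}]
    \label{thm:counting}
    Consider an undirected graph with at most $n$ vertices and nonnegative edge weights in which every cut has weight at least $b>0$.
    For each integer $j\ge1$, at most $n^{2j}$ cuts have weight at most $jb$, where a cut and its complement are counted once.
\end{theorem}

For $0<\phi\le1$, call a virtual network $H$ \emph{$\phi$-expanding} if
\[
    e_H(S)\ge\frac{L}{12}\max\{1,\phi\|S\|\}\qquad\text{for every cut }S.
\]

\begin{lemma}
    \label{lem:doubling}
    Let $H$ be $\phi$-expanding with $\phi\le1/2$.
    Then w.h.p.\ Algorithm~\ref{alg:walks} runs in $\ell+1$ rounds of $(0,\log n)$-\HYBRIDz, and $H'$ is a $2\phi$-expanding virtual network.
\end{lemma}
\begin{proof}
    We analyze the walks as if no message could be lost.
    Since $P$ is doubly stochastic, the number of tokens at a given vertex after a given step is a sum of independent indicators with mean $L$.
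    By~\eqref{eq:chernoff}, all these numbers are at most $2L$, except with probability at most $\ell ne^{-L/3}$.
    In that case each vertex sends at most $2L$ and receives at most $2L$ messages per round, so indeed nothing is lost.
    Also, $H'$ has maximum degree at most $L+2L$ and is a virtual network.

    Let $\mu(S)\coloneqq2La(S)$ be the mean of $e_{H'}(S)$.
    We claim that every cut $S$ satisfies
    \begin{equation}
        \label{eq:mean}
        \mu(S)\ge\frac L6\max\{1,2\phi\|S\|\}.
    \end{equation}
    If $a(S)\ge\|S\|/12$, this holds because $\|S\|\ge\max\{1,2\phi\|S\|\}$.
    Otherwise, the set $S'$ of Lemma~\ref{lem:smoothing} differs from $S$ in fewer than $\|S\|/2$ vertices.
    It is then a cut with $\|S'\|>\|S\|/2$, and
    \[
        \mu(S)\ge8e_H(S')\ge\frac{8L}{12}\max\Bigl\{1,\frac{\phi\|S\|}{2}\Bigr\}=\frac L6\max\{4,2\phi\|S\|\}.
    \]
    This proves~\eqref{eq:mean}.

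    It remains to show that w.h.p.\ $e_{H'}(S)\ge\mu(S)/2$ for all cuts $S$.
    The function $\mu$ gives the cut weights of the graph on $V$ with edge weights $2LP^\ell(u,v)$, and all of them are at least $L/6$ by~\eqref{eq:mean}.
    For each integer $j\ge1$, Theorem~\ref{thm:counting} shows that at most $n^{2(j+1)}\le n^{4j}$ cuts, up to complementation, have $jL/6\le\mu(S)<(j+1)L/6$.
    By~\eqref{eq:chernoff}, each of them has $e_{H'}(S)<\mu(S)/2$ with probability at most $e^{-jL/48}$.
    For large $c$ the total is at most $\sum_{j\ge1}(n^4e^{-L/48})^j\le2n^4e^{-L/48}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:walks}]
    Obtain $H_i$ from $H_{i-1}$ by Algorithm~\ref{alg:walks}, with fresh randomness each time.
    This takes $q(\ell+1)=O(\log n)$ rounds, and property~(1) holds by construction.
    Since $2^q\ge n$, the robust network $H_0$ is $2^{-q}$-expanding.
    By Lemma~\ref{lem:doubling} and a union bound over the $q$ iterations, w.h.p.\ each $H_i$ is a $2^{i-q}$-expanding virtual network.

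    In $H_q$, a set $S$ with $1\le|S|\le|V|/2$ then has at least $L|S|/12$ outgoing edges, and hence at least $|S|/36$ neighbors outside $S$.
    A ball thus grows by a factor of at least $37/36$ with each unit of radius as long as it has at most $|V|/2$ vertices.
    Since $(37/36)^{D/2}\ge n$, every ball of radius $D/2$ has more than $|V|/2$ vertices.
    Any two such balls intersect, which proves property~(2).
\end{proof}

\end{document}
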